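\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\Qrat}{\mathcal Q_{\mathrm{PR}}^{\mathrm{rat}}}
\newcommand{\Qord}{Q_{\mathrm{PR}}^{\mathrm{ord}}}

\title{An Elementary Separation of Primitive-Recursive
Forecasters from Their Superpredictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Leshem's separation theorem for the prediction of
individual binary sequences. The theorem provides a computable sequence on
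which all primitive-recursive (PR) forecasters err at rate $1/2$, although
their exponentially weighted mixture, suitably ordered, loses only
$O(\sqrt N\log N)$ in $N$ rounds.

We choose each bit by one sign test, so that a sum of squares grows slowly,
and we bound the loss of the mixture by a telescoping sum. Neither estimate
uses probability or a regret bound. For the same mixture, the argument
replaces $\log N$ by any computable nondecreasing unbounded function, and it
keeps the loss of each PR forecaster within $O(\sqrt N)$ of $N/2$.

We also prove Leshem's explicit regret theorem in full, by adapting an
induction of Chernov and Zhdanov.
\end{abstract}

\begin{IEEEkeywords}
Universal prediction, individual sequences, primitive recursive functions,
exponential weights, vector balancing.
\end{IEEEkeywords}

\section{Introduction}

In the individual-sequence approach to prediction, no law is assumed for the
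data, and a predictor is judged against a reference class of rules. Feder,
Merhav, and Gutman~\cite{FMG} took this class to be the finite-state
machines. Exponential weighting~\cite{LW,Vovk,CBL} handles more general
classes, including countable ones~\cite{KV}. Experts that arrive late can be
charged the loss of the master until they arrive, a device due to Chernov and
Vovk~\cite{CV} and applied to growing pools by Mourtada and
Maillard~\cite{MM}.

Leshem~\cite{Leshem} used these methods to build a computable mixture of all
rational primitive-recursive forecasters. His regret theorem
\cite[Thm.~IV.3]{Leshem} says that the mixture is asymptotically no worse
than any of them. His separation theorem \cite[Thm.~VII.5]{Leshem}, referred
to in Section~VII of that paper as the main theorem, says that it can be far
better than all of them. On one computable sequence, every PR forecaster has
average loss tending to $1/2$, while the mixture has cumulative loss
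$O(\sqrt N\log N)$ under a suitable ordering of the experts. This separation
is our subject.

The proof in~\cite{Leshem}, the only earlier one known to us, builds the
sequence in blocks. A suitable block is shown to exist by a bijection with
error patterns, Hoeffding's inequality, and a union bound, and is found by
exhaustive search. The estimate is then extended to times inside a block,
and from deterministic to rational forecasts by rounding and thresholding.
Finally, finite tables of the sequence are inserted among the experts, and
the regret theorem is applied to them. The shortest proof of such a regret
bound that we know is that of Chernov and Zhdanov~\cite{CZ,Chernov}. It needs
Hoeffding's lemma and a convexity step at each change of learning rate.

We keep Leshem's finite tables and replace the other steps by two short
lemmas. The first treats the choice of the next bit as a move in Spencer's
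vector-balancing game~\cite{Spencer} and uses his greedy strategy; see
\cite{Greedy} for a recent account. Lehrer~\cite{Lehrer} used a related
method, approachability in infinite dimensions, to generate normal sequences.
Computable sequences that are unbiased for all PR selection rules are much
older, going back to Levin, Minsky, and Silver; see~\cite{DiPaola}.

The second lemma rests on the observation that a regret bound is more than
the separation needs. A table makes no errors until it ends, so only
error-free comparators matter. Moreover, a table can be made as long as we
please without changing its index, so the dependence of the bound on that
index is immaterial. It is therefore enough to bound the denominator of the
mixture by a single weight and to let the numerator telescope. This is a
crude, additive form of the weight counting of Littlestone and
Warmuth~\cite{LW}.

We prove the following.
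\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item The separation holds, for Leshem's own mixture, with loss
$O(h(N)\sqrt N)$ for any computable nondecreasing unbounded $h$.
\item On the separating sequence, each PR forecaster has loss
$N/2+O(\sqrt N)$. This order is optimal; the block estimates
of~\cite{Leshem} give $N/2+O(N^{3/4})$.
\item The regret theorem, which justifies the name \emph{superpredictor},
follows from one short induction. Here the method is that
of~\cite{CZ,Chernov}, and we claim only its adaptation. The estimates
in~(i) and~(ii) do not depend on it.
\end{enumerate}

Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:aggregation} analyzes the mixture, and
Section~\ref{sec:separation} constructs the sequence and proves the
separation. No result of~\cite{Leshem} is assumed.

\section{Computable Prediction and the Reference Class}
\label{sec:prelim}

The notation follows~\cite{Leshem}. The prefix of length $n$ of
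$X\in2^\omega$ is $X_0^{n-1}$, and $\log$ is the natural logarithm.

\begin{definition}[Predictors and losses]
A predictor is a map $Q:2^{<\omega}\to[0,1]$. It is \emph{deterministic} if
its values are bits, and \emph{computable} if one algorithm approximates
every $Q(\sigma)$ to any requested precision. Its cumulative loss is
\[
 L_N(Q,X):=\sum_{n<N}\ell\bigl(Q(X_0^{n-1}),X_n\bigr),
 \qquad \ell(q,b):=q(1-b)+(1-q)b.
\]
The infima of $\limsup_N L_N(P,X)/N$ over deterministic PR predictors $P$ and
over deterministic computable predictors $P$ are written $e_{\PR}(X)$ and
$e_{\comp}(X)$, respectively.
\end{definition}

\begin{definition}[Rational PR forecasters]
The class $\Qrat$ consists of the predictors $a/(a+b)$, where
$a,b:2^{<\omega}\to\mathbb N$ are primitive recursive and $0/0$ is read as
$1/2$. An \emph{effective enumeration} is a list $P_0,P_1,\ldots$ of the
whole class, repetitions allowed, in which PR programs for $P_e$ can be
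computed from $e$.
\end{definition}

Listing all pairs of PR programs gives such an enumeration. In any effective
enumeration, the rational number $P_e(\sigma)$ can be computed exactly from
$e$ and $\sigma$.

\begin{definition}[PR-superpredictor]
A computable predictor $Q$ is a \emph{PR-superpredictor} if
$L_N(Q,X)\le L_N(R,X)+o(N)$ for each $R\in\Qrat$ and each $X\in2^\omega$.
\end{definition}

\section{Aggregation over Primitive-Recursive Experts}
\label{sec:aggregation}

\subsection{The mixture}

Fix an effective enumeration $P_0,P_1,\ldots$. The prior, activation times,
and learning rates of~\cite{Leshem} are
\[
 \pi_e:=\frac1{(e+1)(e+2)},\qquad
 \tau_e:=\frac{e(e+1)}2,\qquad
 \eta_n:=2^{-r/2}\quad(2^r\le n+1<2^{r+1}).
\]
Thus $\sum_e\pi_e=1$, the rates are nonincreasing from $\eta_0=1$, and
\begin{equation}
 (n+1)^{-1/2}\le\eta_n\le\sqrt2\,(n+1)^{-1/2}.
 \label{eq:rates}
\end{equation}
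The experts active at round $n$ form the finite set
$A_n:=\{e:\tau_e\le n\}$. The mixture predicts
\begin{equation}
 Q_{\PR}(X_0^{n-1}):=
 \frac{\sum_{e\in A_n}w_{e,n}P_e(X_0^{n-1})}{\sum_{e\in A_n}w_{e,n}},
 \qquad
 w_{e,n}:=\pi_e\exp(-\eta_n\widetilde L_{e,n}),
 \label{eq:mixture}
\end{equation}
and incurs the loss $\widehat\ell_n:=\ell(Q_{\PR}(X_0^{n-1}),X_n)$. Here
\[
 \widetilde L_{e,n}:=\sum_{t<n}\widetilde\ell_{e,t},
 \qquad
 \widetilde\ell_{e,t}:=
 \begin{cases}
  \widehat\ell_t,&t<\tau_e,\\
  \ell(P_e(X_0^{t-1}),X_t),&t\ge\tau_e.
 \end{cases}
\]
By induction on $n$, each prediction is obtained from rationals by finitely
many arithmetic operations, square roots, and exponentials. The denominator
in~\eqref{eq:mixture} is at least $w_{0,n}\ge\exp(-n)/2$, so $Q_{\PR}$ is
computable. Since $\ell$ is affine in the forecast,
\begin{equation}
 \widehat\ell_n\sum_{e\in A_n}w_{e,n}
 =\sum_{e\in A_n}w_{e,n}\widetilde\ell_{e,n}.
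 \label{eq:average}
\end{equation}

\subsection{Loss in the presence of an error-free expert}

Define the strictly increasing integers $c_g:=3^{\tau_g}/\pi_g$.

\begin{lemma}[An error-free expert]
\label{lem:perfect}
If $N\ge1$ and $L_N(P_g,X)=0$, then $L_N(Q_{\PR},X)\le3c_g\sqrt N$.
\end{lemma}

\begin{proof}
Let $\tau_g\le n<N$. Expert $g$ is active and
$\widetilde L_{g,n}\le\tau_g$, so $w_{g,n}\ge1/c_g$. Put
$u_{e,n}:=\exp(-\widetilde L_{e,n}/\sqrt N)$. Since $\eta_n\ge1/\sqrt N$, we
have $w_{e,n}\le\pi_eu_{e,n}$. Hence~\eqref{eq:average} gives
\[
 \widehat\ell_n
 \le c_g\sum_{e\ge0}\pi_eu_{e,n}\widetilde\ell_{e,n}
 \le2c_g\sqrt N\sum_{e\ge0}\pi_e(u_{e,n}-u_{e,n+1}).
\]
The second step is the inequality $x\le2(1-\exp(-x))$, valid on $[0,1]$, at
$x=\widetilde\ell_{e,n}/\sqrt N$. Summed over $\tau_g\le n<N$, the right side
telescopes to at most $2c_g\sqrt N$, because $0<u_{e,n}\le1$. The rounds
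before $\tau_g$ add at most $\tau_g\le c_g$.
\end{proof}

\subsection{Regret on arbitrary sequences}

The next theorem is \cite[Thm.~IV.3]{Leshem}, with $\sqrt2/4$ in place of the
larger constant $(2+\sqrt2)/8$. Its proof uses Hoeffding's lemma
\cite[Lem.~A.1]{CBL}: a random variable $Y$ with mean zero and values in an
interval of length one satisfies
$\mathbb E\exp(\lambda Y)\le\exp(\lambda^2/8)$ for all real $\lambda$.
Indeed, $\log\mathbb E\exp(\lambda Y)$ and its derivative vanish at $0$, and
its second derivative is the variance of a distribution on that interval,
hence at most $1/4$.

\begin{theorem}[Regret of the mixture]
\label{thm:regret}
For every effective enumeration, every $e$, every $X$, and every $N\ge1$,
\begin{align}
 L_N(Q_{\PR},X)-L_N(P_e,X)
 &\le\tau_e+\frac{\log(1/\pi_e)}{\eta_{N-1}}+\frac18\sum_{n<N}\eta_n
 \label{eq:regret}\\
 &\le\frac{e(e+1)}2
   +\sqrt N\left[\log\bigl((e+1)(e+2)\bigr)+\frac{\sqrt2}4\right].
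 \label{eq:explicit}
\end{align}
In particular, $Q_{\PR}$ is a PR-superpredictor, and
$\limsup_NL_N(Q_{\PR},X)/N\le e_{\PR}(X)$.
\end{theorem}

\begin{proof}
Put
\[
 y_{e,n}:=\sum_{t<n}
   \Bigl(\widehat\ell_t-\widetilde\ell_{e,t}-\frac{\eta_t}8\Bigr),
 \qquad
 \Phi_n(\eta):=\sum_{e\ge0}\pi_e\exp(\eta y_{e,n}).
\]
Each $\Phi_n$ is finite and convex, $\Phi_n(0)=1$, and $\Phi_0\equiv1$.

Suppose that $\Phi_n(\eta_n)\le1$. The terms of this sum are proportional to
the weights $w_{e,n}$. Under the distribution on $e$ that they define,
$\widehat\ell_n-\widetilde\ell_{e,n}$ has mean zero, by~\eqref{eq:average}
and because it vanishes for $e\notin A_n$. Its values lie in
$[\widehat\ell_n-1,\widehat\ell_n]$, so Hoeffding's lemma gives
\[
 \Phi_{n+1}(\eta_n)\le\Phi_n(\eta_n)\le1.
\]
By convexity, $\Phi_{n+1}\le1$ on all of $[0,\eta_n]$. This interval contains
$\eta_{n+1}$, so the induction continues.

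Keeping one term of $\Phi_N(\eta_{N-1})\le1$ yields
$y_{e,N}\le\log(1/\pi_e)/\eta_{N-1}$. As
$\widetilde L_{e,N}\le\tau_e+L_N(P_e,X)$, this proves~\eqref{eq:regret}.
Inequality~\eqref{eq:explicit} follows from~\eqref{eq:rates} and
$\sum_{n<N}(n+1)^{-1/2}\le2\sqrt N$. Division by $N$ gives the last
assertions.
\end{proof}

\section{Computational Separation}
\label{sec:separation}

Fix any effective enumeration $F_0,F_1,\ldots$ of $\Qrat$. We first construct
a sequence that defeats every $F_j$, and then order the experts so that
Lemma~\ref{lem:perfect} applies at every horizon.

\subsection{A sequence that balances all forecasters}

\begin{lemma}[Greedy balancing]
\label{lem:balance}
There is a computable sequence $X$ such that, for all $j$ and $N$,
\begin{equation}
 \bigl|2L_N(F_j,X)-N\bigr|\le j+\sqrt{N/\pi_j}.
 \label{eq:balance}
\end{equation}
\end{lemma}

\begin{proof}
Given $X_0^{n-1}$, let $v_{j,n}:=1-2F_j(X_0^{n-1})$ for $j\le n$, and
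$v_{j,n}:=0$ for $j>n$. Put $S_{j,n}:=\sum_{t<n}(2X_t-1)v_{j,t}$, and set
\[
 X_n:=\mathbf 1\Bigl\{\sum_{j\le n}\pi_jS_{j,n}v_{j,n}\le0\Bigr\}.
\]
This tests the sign of a finite sum of rationals, so $X$ is computable. In
the expansion
\[
 \sum_j\pi_jS_{j,n+1}^2
 =\sum_j\pi_jS_{j,n}^2
  +2(2X_n-1)\sum_j\pi_jS_{j,n}v_{j,n}
  +\sum_j\pi_jv_{j,n}^2,
\]
the middle term is nonpositive by the choice of $X_n$, and the last is at
most $1$. Hence $\pi_jS_{j,N}^2\le N$ for every $j$. Finally,
$2\ell(q,b)-1=(2b-1)(1-2q)$, so $2L_N(F_j,X)-N$ differs from $S_{j,N}$ only
by the rounds $t<j$, each of which contributes at most $1$ in absolute value.
\end{proof}

\subsection{Separation from the full primitive-recursive class}

\begin{theorem}[Separation]
\label{thm:separation}
There is a computable sequence $X$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $R\in\Qrat$ satisfies $L_N(R,X)=N/2+O(\sqrt N)$, with a constant
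depending on $R$.
\item For every computable nondecreasing unbounded
$h:\mathbb N\to\mathbb N$, there is an effective enumeration of $\Qrat$ whose
mixture $\Qord$, defined by~\eqref{eq:mixture}, satisfies
\[
 L_N(\Qord,X)=O\bigl(h(N)\sqrt N\bigr).
\]
\item $e_{\PR}(X)=1/2$ and $e_{\comp}(X)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The sequence.}
Take $X$ from Lemma~\ref{lem:balance}. Then (i) holds, and so
$e_{\PR}(X)=1/2$. The computable predictor $\sigma\mapsto X_{|\sigma|}$ never
errs on $X$, which completes~(iii).

\emph{The ordering.}
Adding a constant to $h$, assume that $h(0)\ge c_1$. Put $P_{2j}:=F_j$, and
for odd $g$ define
\[
 T_g:=\min\{t:h(t)\ge c_{g+2}\},
 \qquad
 P_g(\sigma):=
 \begin{cases}
  X_{|\sigma|},&|\sigma|<T_g,\\
  0,&|\sigma|\ge T_g.
 \end{cases}
\]
Each such $P_g$ is given by a finite table that can be computed from $g$.
Thus $P_0,P_1,\ldots$ is an effective enumeration of $\Qrat$.

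\emph{The loss.}
Given $N\ge1$, let $g$ be the largest odd integer with $c_g\le h(N)$. Then
$h(N)<c_{g+2}$, so $N<T_g$ and $L_N(P_g,X)=0$. By Lemma~\ref{lem:perfect},
\[
 L_N(\Qord,X)\le3c_g\sqrt N\le3h(N)\sqrt N.\qedhere
\]
\end{proof}

Like every mixture of the form~\eqref{eq:mixture}, $\Qord$ is a
PR-superpredictor by Theorem~\ref{thm:regret}. The choice
$h(N)=\lfloor\log_2(N+2)\rfloor$ therefore gives all of
\cite[Thm.~VII.5]{Leshem}.

\begin{remark}[The order in (i) is optimal]
Spencer's orthogonal strategy~\cite{Spencer} shows that no sequence
satisfies~(i) with $o(\sqrt N)$. Define forecasters $R_1,R_2$ together, as
follows. On a prefix of length $n$, compute
$s_n:=(2L_n(R_1,X)-n,\,2L_n(R_2,X)-n)$. Rotate $s_n$ by a right angle and
scale the result to a vector $v$ with $\max_i|v_i|=1$, taking $v=(1,0)$ if
$s_n=0$. Let $R_i$ predict $(1-v_i)/2$. This is a recursion along the prefix
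in rational arithmetic, so $R_1,R_2\in\Qrat$. Since $s_{n+1}=s_n\pm v$ and
$v\perp s_n$, every $X$ has $\|s_N\|_2^2\ge N$.
\end{remark}

\section{Scope and Further Directions}

Primitive recursion enters the proof of Theorem~\ref{thm:separation}(i)--(ii)
only through two facts: the forecasts are uniformly computable rationals, and
programs for finite tables can be written effectively within the class. The
same proof applies to any reference class with these properties.

The constant in Lemma~\ref{lem:perfect} grows rapidly with $g$, so our tables
are much longer than the polynomial-length tables of~\cite{Leshem}. This does
not affect the theorem, which places no bound on running time. As
in~\cite{Leshem}, the bound on the mixture concerns a chosen ordering of the
experts. We have not determined the least loss attainable over all orderings.

\section{Conclusions}

The separation of the PR forecasters from their mixture follows from the
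expansion of a square, a telescoping sum, and sufficiently long finite
tables. The resulting proof needs no block search, concentration inequality,
or reduction to deterministic predictors, and it improves both loss
estimates. Regret analysis is needed only for the guarantee that the same
mixture provides on all other sequences.

\end{document}
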